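\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\overline{\mathcal{F}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hn}{\mathcal{H}^{N-1}}
\newcommand{\Ln}{\mathcal{L}^{N}}
\newcommand{\res}{\,\llcorner\,}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1:}}

\title[A higher order model for image restoration in dimension $N$]
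{A higher order model for image restoration:\\ the $N$-dimensional case in divergence form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The regularizer $\int|\nabla u|+\int|\dv\Psi(\nabla u)|^p$, with $\Psi$ bounded, monotone, and radial, is studied in every dimension. On an interval it is the Chan--Marquina--Mulet functional analyzed by Dal Maso, Fonseca, Leoni, and Morini, and its second term includes the mean curvature energy of Zhu and Chan. Its relaxation in $L^1$ is computed for all $p\ge1$. For $p=1$, the only exponent that admits piecewise constant images, it is proved that there is no \emph{staircase effect}: inside any region where the clean image is $C^2$, and for large values of the fidelity parameter, all minimizers remain uniformly Lipschitz under bounded, highly oscillating noise.
\end{abstract}
\maketitle
\tableofcontents

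\section{Introduction}

A variational method for denoising should allow the restored image to have edges, and it should not turn noise into new ones. The model of Rudin, Osher, and Fatemi \cite{ROF},
\begin{equation}\label{ROF}
\min\Big\{|Du|(\Om)+\lambda\int_\Om|u-g|^2\,dx:\ u\in BV(\Om)\Big\},
\end{equation}
meets only the first requirement. An arbitrarily small perturbation of a ramp can be restored as a flight of steps. This is the \emph{staircase effect}.

To remove it, Chan, Marquina, and Mulet \cite{CMM} added a second order term with a weight that decays at large gradients. Dal Maso, Fonseca, Leoni, and Morini \cite{DFLM} analyzed the resulting one dimensional functional
\begin{equation}\label{1d}
\int_a^b|u'|\,dx+\int_a^b\psi(u')|u''|^p\,dx .
\end{equation}
They computed its relaxation, found that piecewise constant images have finite energy only for $p=1$, and proved that staircasing does not occur. They left higher dimensions for future work.

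Their analysis rests on the identity $\psi(u')|u''|^p=|(\Psi(u'))'|^p$, where $\Psi'=\psi^{1/p}$. We study the extension of \eqref{1d} that keeps this structure:
\begin{equation}\label{model}
\F_p(u):=\int_\Om|\nabla u|\,dx+\int_\Om|\dv\Psi(\nabla u)|^p\,dx,\qquad
\Psi(\xi):=\frac{\xi}{|\xi|}\int_0^{|\xi|}\psi^{1/p}\,dt .
\end{equation}
Here and throughout, $\Om\subset\R^N$ is bounded, open, and convex, and $N\ge2$. For $p=1$ and $\psi(t)=(1+t^2)^{-3/2}$ the second term is the $L^1$ norm of the mean curvature of the graph, the regularizer of Zhu and Chan \cite{ZC}. We carry out both parts of the program of \cite{DFLM} for \eqref{model}.
\begin{itemize}
\item[(i)] We identify the relaxed functional $\Fb_p$ and its domain for every $p\ge1$ (Theorems~\ref{th:relax} and~\ref{th:relaxp}). With $T:=\Psi(\nabla u)$ and $\beta:=\sup|\Psi|$, the formula for $p=1$ is
\[
\Fb_1(u)=|Du|(\Om)+|\dv T|(\Om\setminus J_u)+\int_{J_u}(2\beta-T^+-T^-)\,d\Hn,
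\]
where $T^\pm$ are the normal traces of $T$ on the jump set $J_u$.
\item[(ii)] We prove that for $p=1$ there is no staircase effect (Theorem~\ref{th:main}). Suppose that $g$ is $C^2$ near the closure of a subdomain $U'\Subset\Om$, that $\lambda$ is large, and that $h_n\rightharpoonup0$ weakly$^*$ in $L^\infty$. Then for large $n$ every minimizer with datum $g+h_n$ belongs to $W^{1,\infty}(U')$, with a gradient bound that does not depend on the noise.
\end{itemize}
In (ii) the noise need not be small and $g$ may have edges elsewhere. We also show that for every bounded datum and every $\lambda$ the minimizers are locally Lipschitz in an open set of full measure (Corollary~\ref{cor:partial}).

The main difficulty lies in (ii). On an interval the energy controls the oscillation of $T$, and one can compare $u$ with affine functions. For $N\ge2$ only $\dv T$ is controlled. Moreover, the functional is not convex, and its second term is a null Lagrangian on functions for which $\dv T$ has a sign. We use instead the two envelopes of a minimizer, from below and from above, defined by obstacle problems for $\dv\Psi(\nabla\,\cdot)$. The total variation term makes both envelopes Lipschitz. The second order term forces the minimizer to agree with one of them outside a very small set. Iterating over scales gives the Lipschitz criterion of Theorem~\ref{th:eps}.

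Some limits of these results should be noted. For $N\ge2$ the functional \eqref{model} differs from the one in \cite{CMM}, which contains a weighted Laplacian. We take $\psi$ smooth and even, and we do not treat staircasing for $p>1$. Finally, (ii) is an interior statement for $C^2$ images and large $\lambda$, whereas \cite[Theorem~4.5]{DFLM} covers Lipschitz signals and all $\lambda$.

We close with related work. The cost of an edge for curvature regularizers has been computed for special shapes or transition profiles \cite{ZC,Su}. The one dimensional theory is developed further in \cite{GG}. The prescribed mean curvature equation with measure data is studied in \cite{DTW,LC}; there the measure is given, while here its mass is the energy. For convex regularizers, the results of \cite{CCN,V,CL} confine the jumps of a minimizer to those of the datum, which does not exclude steps that are present in the noise. We know of no earlier version of (i) or (ii) for $N\ge2$.

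Section~\ref{s:1} deals with compactness and relaxation for $p=1$, and Section~\ref{s:p} with the case $p>1$. Section~\ref{s:stair} is devoted to the staircase effect.

\section{The case $p=1$}\label{s:1}

In this section and in Section~\ref{s:stair}, $\psi\colon\R\to{]0,+\infty[}$ is smooth, even, and bounded, with
\[
\beta:=\int_0^{+\infty}\psi\,dt<+\infty,
\]
and $\Psi$ is given by \eqref{model} with $p=1$. Then $\Psi=\nabla f$ for a smooth, radial, convex $f$ with $f(0)=0$. The matrix $\nabla^2f(\xi)$ has eigenvalue $\psi(|\xi|)$ in the direction of $\xi$ and eigenvalue $|\Psi(\xi)|/|\xi|$ on $\xi^\perp$. It is therefore bounded and positive definite. We define $\F_1$ by \eqref{model} on $W^{2,1}(\Om)$ and as $+\infty$ on the rest of $L^1(\Om)$.

We shall also need a uniformly elliptic approximation. For $0\le\e\le1$ set
\[
f_\e(\xi):=f(\xi)+\tfrac\e2|\xi|^2,\quad j_\e(\xi):=|\xi|+\tfrac\e2|\xi|^2,\quad
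\Psi_\e:=\nabla f_\e,\quad H_\e u:=\dv\Psi_\e(\nabla u).
\]
Let $Y_0:=W^{2,1}(\Om)$. For $\e>0$ let $Y_\e$ be the set of $u\in W^{1,2}(\Om)$ such that $H_\e u$ is a finite measure. On $Y_\e$ we put
\[
\G_\e(u):=\int_\Om j_\e(\nabla u)\,dx+|H_\e u|(\Om),
\]
so that $\G_0=\F_1$.

\subsection{$BV$ functions and divergence-measure fields}
We follow the notation of \cite{AFP}. Thus $\nabla u$, $D^su$, and $D^cu$ are the approximate gradient, the singular part, and the Cantor part of $Du$. We write $Du=\sigma_u|Du|$, and $u^*$ is the precise representative. The jump set $J_u$ is oriented so that $u^+>u^-$.

Let $T\in L^\infty(\Om;\R^N)$ be such that $\dv T$ is a finite measure, and let $w\in BV(\Om)\cap L^\infty(\Om)$. Denote by $T_t$ the convolution of $T$, extended by zero, with a fixed radial mollifier at scale $t$. We use the following facts from \cite{Anz,CF,ACM,CD}. The measure $\dv T$ vanishes on $\Hn$-null sets, $\dv(wT)$ is a finite measure, and in the sense of distributions
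\begin{equation}\label{product}
\dv(wT)=w^*\dv T+\lim_{t\to0}T_t\cdot Dw .
\end{equation}
On a countably $\Hn$-rectifiable set $\Sigma$ oriented by $\nu$, the field $T$ has normal traces $T^\pm$. They are linear in $T$, bounded by $\|T\|_\infty$, equal to $T\cdot\nu$ if $T$ is continuous, and satisfy
\begin{equation}\label{trace}
\dv(wT)\res\Sigma=(w^+T^+-w^-T^-)\,\Hn\res\Sigma .
\end{equation}

\subsection{Compactness}

\begin{definition}
Let $X^1_\psi(\Om)$ be the set of $u\in BV(\Om)$ such that the divergence of $T:=\Psi(\nabla u)$ is a finite measure and
\begin{equation}\label{cantor}
T_t\cdot\sigma_u\to\beta\quad\text{in }L^1(\Om;|D^cu|)\text{ as }t\to0 .
\end{equation}
For such $u$ we define the nonnegative measure
\[
\E(u):=|\dv T|\res(\Om\setminus J_u)+(2\beta-T^+-T^-)\,\Hn\res J_u .
\]
\end{definition}

\begin{remark}
Since $|\Psi(\xi)|$ approaches $\beta$ only as $|\xi|\to\infty$, condition \eqref{cantor} says that $D^cu$ lives where $\nabla u$ is infinite and has the direction of $D^cu$. This corresponds to \cite[Definition~2.1]{DFLM}. If $u$ is a nonzero multiple of the characteristic function of a set $E$ of finite perimeter, then $\E(u)(\Om)=2\beta P(E;\Om)$, whatever the contrast.
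\end{remark}

\begin{theorem}\label{th:comp}
Let $\e_k\in[0,1]$ and let $u_k\in Y_{\e_k}$ be bounded in $L^1(\Om)$, with $\sup_k\G_{\e_k}(u_k)<+\infty$. Then, along a subsequence, $u_k\to u$ in $L^1(\Om)$ with $u\in BV(\Om)$, $|H_{\e_k}u_k|\rightharpoonup m$ weakly$^*$ for some finite measure $m$, and
\[
\nabla u_k\to\nabla u\quad\text{in measure.}
\]
If $\e_k\to0$, then $u\in X^1_\psi(\Om)$ and $\E(u)\le m$.
\end{theorem}

\begin{proof}
The existence of $u$ and $m$ is standard. Let $T^k:=\Psi_{\e_k}(\nabla u_k)$.

\step1 To prove convergence in measure we adapt the truncation method of \cite{BM}. There is $w\in C^1(\R^N)$ such that $u=w$ and $\nabla u=\nabla w$ on a set $E$ with $|\Om\setminus E|$ as small as we wish \cite[Chapter~6]{EG}. Set
\[
q_k:=(\Psi(\nabla u_k)-\Psi(\nabla w))\cdot\nabla(u_k-w)\ge0,
\]
and let $z_k$ be the truncation of $u_k-w$ at the levels $\pm\delta$. For $0\le\zeta\in C^\infty_c(\Om)$,
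\[
\int_{\{|u_k-w|<\delta\}}\zeta q_k\,dx\le\int\zeta T^k\cdot\nabla z_k\,dx-\int\zeta\Psi_{\e_k}(\nabla w)\cdot\nabla z_k\,dx .
\]
The first term on the right is at most $C\delta$, by integration by parts. In the second, approximate $\zeta\Psi(\nabla w)$ and $\zeta\nabla w$ uniformly within $\eta$ by smooth compactly supported fields. As $\nabla z_k$ is bounded in $L^1$, this term is at most $C\eta+C_\eta\delta$. Hence the left-hand side tends to $0$ with $\delta$, uniformly in $k$. Since $u_k\to w$ in measure on $E$, we get $q_k\to0$ in measure on $E$. By strict monotonicity of $\Psi$, $\nabla u_k\to\nabla w=\nabla u$ in measure on $E$.

\step2 Let $\e_k\to0$. Then $T^k\to T:=\Psi(\nabla u)$ in $L^1$, so $|\dv T|\le m$. Call $S\in C^1(\R)$ \emph{admissible} if it is nondecreasing, Lipschitz, and $|S|\le1$. For such $S$,
\[
\int\zeta S'(u_k)T^k\cdot\nabla u_k\,dx\le-\int S(u_k)T^k\cdot\nabla\zeta\,dx+\int\zeta\,d|\dv T^k| .
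\]
For $0<\eta<\beta$ we have $\Psi_\e(\xi)\cdot\xi\ge(\beta-\eta)|\xi|-C_\eta$. In the limit we obtain
$(\beta-\eta)|DS(u)|\le\dv(S(u)T)+m+C_{\eta,S}\Ln$. Therefore
\begin{equation}\label{key}
\beta|D^sS(u)|\le\dv(S(u)T)+m\quad\text{on every Lebesgue null set.}
\end{equation}
On $J_u$, by \eqref{trace}, this reads
\[
\big[S(u^+)(\beta-T^+)-S(u^-)(\beta-T^-)\big]\Hn\res J_u\le m .
\]
We can split $J_u$ into countably many Borel sets, on each of which $S(u^\pm)=\pm1$ for a suitable admissible $S$. This gives $(2\beta-T^+-T^-)\Hn\res J_u\le m$.

Finally, let $\vartheta\le\beta$ be a weak$^*$ cluster point of $T_t\cdot\sigma_u$ in $L^\infty(|D^cu|)$. By \eqref{key}, \eqref{product}, and the chain rule,
\[
(\beta-\vartheta)S'(u^*)|D^cu|\le2m .
\]
Given $n$, partition $\R$ into intervals on each of which some admissible $S$ has $S'\ge n$. We find $n(\beta-\vartheta)|D^cu|\le2m$ for all $n$, so $\vartheta=\beta$. Since $T_t\cdot\sigma_u\le\beta$, this proves \eqref{cantor}.
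\end{proof}

\subsection{Relaxation}
We write $\Fb_p$ for the lower semicontinuous envelope of $\F_p$ in $L^1(\Om)$. Our recovery sequence is the resolvent of $H_0$. This choice is suggested by the generalized domain of an accretive operator \cite{Cr}; see \cite{ACMz} for operators with linear growth.

\begin{theorem}\label{th:relax}
For every $u\in L^1(\Om)$,
\[
\Fb_1(u)=\begin{cases}|Du|(\Om)+\E(u)(\Om)&\text{if }u\in X^1_\psi(\Om),\\ +\infty&\text{otherwise.}\end{cases}
\]
If $\Fb_1(u)<+\infty$, there is a recovery sequence in $C^\infty(\overline\Om)$, which converges also in $L^2(\Om)$ when $u\in L^2(\Om)$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{th:comp}. For the upper bound let $u\in X^1_\psi(\Om)$ with $\E(u)(\Om)<+\infty$, and assume $0\in\Om$. As $\theta\downarrow1$, the functions $\theta u(\cdot/\theta)$ converge to $u$, and their energies on $\theta\Om$ converge to that of $u$. So it is enough to take $u\in X^1_\psi(\Om')$ with finite energy on $\Om':=\theta\Om$, and to approximate it by smooth $v_k$ with
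\begin{equation}\label{goal}
\limsup_{k}\F_1(v_k)\le|Du|(\Om')+\E(u)(\Om') .
\end{equation}

\step1 Extend $u$ by zero to a large flat torus. Choose mollifications $\phi_k$ of $u$ with $k\|\phi_k-u\|_{L^1}\to0$. The equation
\begin{equation}\label{resolvent}
H_0v_k=k(v_k-\phi_k)
\end{equation}
has a smooth periodic solution. To see this, modify $f$ for $|\xi|>\|\nabla\phi_k\|_\infty+1$ so that it becomes uniformly convex with bounded Hessian, and solve the modified equation by minimization. Comparison of $v_k$ with its translates gives $\|\nabla v_k\|_\infty\le\|\nabla\phi_k\|_\infty$. Thus $v_k$ solves \eqref{resolvent}, and it is smooth by elliptic regularity. By minimality and Jensen's inequality, on the torus,
\begin{equation}\label{jensen}
\int f(\nabla v_k)\,dx+\frac k2\int|v_k-\phi_k|^2dx\le\int f(\nabla u)\,dx+\beta\int d|D^su| .
\end{equation}
Hence $v_k$ is bounded in $BV$ and $v_k-\phi_k\to0$ in $L^2$.

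\step2 Let $v$ be smooth and $S$ admissible. Put $w:=S(u-v)$ and $V:=T-\Psi(\nabla v)$. By \eqref{product} and \eqref{cantor}, on $\Om'\setminus J_u$ we have
\begin{equation}\label{off}
\begin{split}
\dv(wV)-w^*\dv V={}&S'(u-v)\,V\cdot\nabla(u-v)\,\Ln\\
&+S'(u^*-v)\big(\beta-\Psi(\nabla v)\cdot\sigma_u\big)|D^cu|\ \ge\ 0 .
\end{split}
\end{equation}
By \eqref{trace}, the density of $\dv(wV)$ on $J_u$ is
\begin{equation}\label{on}
w^+(T^+-\beta)-w^-(T^--\beta)+(w^+-w^-)\big(\beta-\Psi(\nabla v)\cdot\sigma_u\big),
\end{equation}
and the last product is nonnegative. Thus $\dv(wV)\ge-wH_0v-\E(u)$ in $\Om'$.

Take $v=v_k$, test with $\zeta\in C_c^\infty(\Om';[0,1])$, and let $S$ tend to the sign function. By \eqref{resolvent},
\[
\int\zeta|H_0v_k|\,dx\le\E(u)(\Om')+2k\|\phi_k-u\|_{L^1}+\int|\nabla\zeta|\,|T-\Psi(\nabla v_k)|\,dx .
\]
In particular $H_0v_k$ is bounded in $L^1_{\rm loc}(\Om')$. Theorem~\ref{th:comp} gives $\nabla v_k\to\nabla u$ in measure in $\Om'$, so the last integral tends to $0$. Hence $\limsup_k\int_\Om|H_0v_k|\,dx\le\E(u)(\Om')$.

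\step3 From \eqref{jensen} and lower semicontinuity on the complement of $\overline\Om$,
\[
\limsup_k\int_\Om f(\nabla v_k)\,dx\le\int_\Om f(\nabla u)\,dx+\beta|D^su|(\overline\Om).
\]
Since $\beta|\xi|-f(\xi)=o(|\xi|)$ at infinity, the functions $\beta|\nabla v_k|-f(\nabla v_k)$ are equi-integrable. They therefore converge in $L^1(\Om)$ to $\beta|\nabla u|-f(\nabla u)$. It follows that $\limsup_k\int_\Om|\nabla v_k|\,dx\le|Du|(\overline\Om)$, and \eqref{goal} is proved.
\end{proof}

\begin{corollary}\label{cor:exist}
If $u_k\to u$ in $L^1(\Om)$ and $\sup_k\Fb_1(u_k)<+\infty$, then $\nabla u_k\to\nabla u$ in measure. For every $g\in L^2(\Om)$ and $\lambda>0$ the problem
\begin{equation}\label{P}
\min\Big\{\Fb_1(u)+\lambda\int_\Om|u-g|^2dx:\ u\in X^1_\psi(\Om)\Big\}
\end{equation}
has a solution, and its value is the infimum over $C^\infty(\overline\Om)$.
\end{corollary}

\begin{proof}
For the first assertion, use Theorems~\ref{th:comp} and~\ref{th:relax} to replace each $u_k$ by a smooth function that is close to it in $L^1$ and in energy, and whose gradient is close in measure. Then apply Theorem~\ref{th:comp} again. The rest follows from the direct method and Theorem~\ref{th:relax}.
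\end{proof}

\section{The case $p>1$}\label{s:p}

Here we assume that $\psi^{1/p}$ satisfies the hypotheses of Section~\ref{s:1}, and we define $\beta$, $\Psi$, $f$, and $H_0$ in terms of $\psi^{1/p}$. The functional $\F_p$ is given by \eqref{model} on $W^{2,p}(\Om)$ and is $+\infty$ elsewhere.

\begin{definition}
Let $X^p_\psi(\Om)$ be the set of $u\in X^1_{\psi^{1/p}}(\Om)$ such that $\dv T\in L^p(\Om)$ and $T^+=T^-=\beta$ holds $\Hn$-a.e.\ on $J_u$.
\end{definition}

As in dimension one, a function with jumps and with bounded approximate gradient does not belong to this space.

\begin{theorem}\label{th:relaxp}
We have $\Fb_p(u)=|Du|(\Om)+\int_\Om|\dv T|^p\,dx$ if $u\in X^p_\psi(\Om)$, and $\Fb_p(u)=+\infty$ otherwise.
\end{theorem}

\begin{proof}
Along a sequence with bounded energy, $H_0u_k\rightharpoonup\dv T$ weakly in $L^p$, and the measure $m$ of Theorem~\ref{th:comp} is absolutely continuous. Hence $\E(u)(J_u)=0$, and the lower bound follows.

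For the upper bound we follow the proof of Theorem~\ref{th:relax}, replacing \eqref{resolvent} by
\[
H_0v_k=k\arctan(v_k-\phi_k),\qquad k^p\|\phi_k-u\|_{L^1}\to0 .
\]
In \eqref{jensen} the quadratic term is replaced by the even primitive of $k\arctan$ that vanishes at $0$. This still gives $v_k\to u$ in $L^1$. Set $Z_k:=k\arctan(v_k-u)$, so that $\|Z_k-H_0v_k\|_{L^p}\to0$.

Now \eqref{on} is nonnegative. Together with \eqref{off} this gives $\dv(wV)\ge w(\dv T-H_0v)$. By approximation the inequality holds for $w=S(u-v)$ with any bounded, continuous, nondecreasing $S$. Take $v=v_k$ and $w=-|Z_k|^{p-2}Z_k$, and test with $\zeta^p$. H\"older's inequality yields
\[
\|\zeta Z_k\|_{L^p}\le\|\dv T\|_{L^p(\Om')}+p\big\||\nabla\zeta|\,|T-\Psi(\nabla v_k)|\big\|_{L^p}+o(1).
\]
We conclude as in Steps 2 and 3 of that proof.
\end{proof}

\section{The staircase effect}\label{s:stair}

\subsection{The Rudin--Osher--Fatemi model}
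Let $\Om={]0,1[}^N$, $g(x)=x_1$, and $g_n(x)=\lceil nx_1\rceil/n$, so that $g_n\to g$ uniformly. Averaging in $x_2,\dots,x_N$ increases neither term in \eqref{ROF}, so the unique minimizer with datum $g_n$ depends on $x_1$ only. By \cite[Theorem~4.3]{DFLM}, for $\lambda>4$ and $n$ large it equals $g_n$ on a slab that tends to $\{\lambda^{-1/2}<x_1<1-\lambda^{-1/2}\}$. Thus staircasing occurs in every dimension and for all large $\lambda$. In the rest of the section we show that this cannot happen for \eqref{P}.

\subsection{Approximate solutions and comparison arguments}
From now on $0<\e\le1$, and we write $H$ and $j$ for $H_\e$ and $j_\e$. Constants do not depend on $\e$ unless we say so. The functions $1+j$ and $1+f_\e$ are comparable. For $V(v,h):=\Psi_\e(\nabla v)-\Psi_\e(\nabla h)$ and $d:=v-h$ we have
\begin{align}
|V(v,h)|^2&\le C\,V(v,h)\cdot\nabla d,\label{S1}\\
V(v,h)\cdot\nabla d&\ge c_L\min\{|\nabla d|,|\nabla d|^2\}+\e|\nabla d|^2\quad\text{where }|\nabla h|\le L.\label{S2}
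\end{align}

Sobolev functions are identified with their quasicontinuous representatives. If the divergence of an $L^2$ field is a Radon measure, we may test it with bounded, compactly supported $W^{1,2}$ functions \cite{BB}. If $u,v\in Y_\e$ agree outside a compact set, then $Hu(\Om)=Hv(\Om)$. Hence, for either choice of sign,
\begin{equation}\label{mass}
|Hv|(\Om)-|Hu|(\Om)=2\big[(Hv)^\pm(\Om)-(Hu)^\pm(\Om)\big].
\end{equation}
Each one-sided statement below has a mirror version, obtained by changing the signs of $u$ and $g$.

The first lemma is a Kato inequality for measures, in the spirit of \cite{BP}.

\begin{lemma}\label{l:kato}
Let $v,h\in W^{1,2}_{\rm loc}$ be such that $Hv$ and $Hh$ are Radon measures, and let $W:=\one_{\{v>h\}}V(v,h)$. Then
\[
\dv W\ge\one_{\{v>h\}}(Hv-Hh)+\one_{\{v=h\}}(Hv-Hh)^+ .
\]
In particular $H(v\vee h)\ge\one_{\{v>h\}}Hv+\one_{\{v\le h\}}Hh$. If $v\le h$, then $Hv\le Hh$ on $\{v=h\}$.
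\end{lemma}

\begin{proof}
Let $V=V(v,h)$. If $\theta$ is bounded, Lipschitz, and nondecreasing, then $\dv(\theta(v-h)V)\ge\theta(v-h)\dv V$. Let $\theta$ tend first to $\one_{]0,\infty[}$ and then to $\one_{[0,\infty[}$. In both cases $\theta(v-h)V\to W$, because $V=0$ a.e.\ on $\{v=h\}$. The two resulting inequalities give the first claim. The others follow, since $H(v\vee h)=Hh+\dv W$, and $W=0$ if $v\le h$.
\end{proof}

\begin{lemma}\label{l:P}
Let $u\in Y_\e$. Let $w\le u$ be measurable, possibly with the value $-\infty$, and equal to $u$ outside a compact set. Let $v=P(w)$ be the minimizer of $\int f_\e(\nabla v)\,dx$ under the constraint $w\le v\le u$. Then $v\in Y_\e$ and $(Hv)^+\le(Hu)^+$. Consequently $|Hv|(\Om)\le|Hu|(\Om)$.
\end{lemma}

\begin{proof}
Let $0\le\zeta\in C_c^\infty(\Om)$ and $\theta_t:=\min\{(u-v)/t,1\}$. Small positive multiples of $\zeta\theta_t$ may be added to $v$, so $\langle Hv,\zeta\theta_t\rangle\le0$. Since $V(u,v)\cdot\nabla\theta_t\ge0$,
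\[
\langle Hv,\zeta\rangle\le\langle Hv,\zeta(1-\theta_t)\rangle\le\int\zeta\,d(Hu)^++\int(1-\theta_t)V(u,v)\cdot\nabla\zeta\,dx .
\]
The last integral tends to $0$ with $t$. Thus $Hv\le(Hu)^+$, and we conclude by \eqref{mass}.
\end{proof}

We call $u\in Y_\e$ an \emph{$\e$-solution} for the data $(g,\lambda)$ if
\begin{equation}\label{esol}
\G_\e(u)\le\G_\e(v)+\int_\Om\big(\lambda|v-g|^2-\lambda|u-g|^2+|v-u|\big)\,dx\quad\text{for all }v\in Y_\e .
\end{equation}

\begin{lemma}\label{l:approx}
Every solution $u$ of \eqref{P} is the limit in $L^1(\Om)$, as $\e\to0$, of $\e$-solutions $u_\e$ with $\limsup_{\e\to0}\|u_\e-g\|_{L^2}\le\|g\|_{L^2}$.
\end{lemma}

\begin{proof}
Let $u_\e$ minimize $\G_\e(v)+\int(\lambda|v-g|^2+|v-u|)\,dx$ in $Y_\e$. It exists because minimizing sequences are bounded in $W^{1,2}$ and, by Theorem~\ref{th:comp}, their gradients converge in measure along a subsequence. It is an $\e$-solution by the triangle inequality.

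Let $J$ be the functional in \eqref{P}. By Theorem~\ref{th:relax}, the upper limit of the minimum values is at most $J(u)\le\lambda\|g\|_{L^2}^2$. By Theorem~\ref{th:comp}, every cluster point $u'$ of $u_\e$ satisfies $J(u')+\|u'-u\|_{L^1}\le J(u)$. Hence $u'=u$.
\end{proof}

Let $u$ be an $\e$-solution, and let $w\in W^{1,2}(\Om)$ be as in Lemma~\ref{l:P}. Use $v=P(w)$ in \eqref{esol}, and recall that $\int f_\e(\nabla v)\le\int f_\e(\nabla w)$. We obtain
\begin{equation}\label{Q}
\int_{\{w<u\}}j(\nabla u)\,dx\le Q\int_{\{w<u\}}\big(1+j(\nabla w)\big)\,dx
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(A)] $w\ge g+1/\lambda$ on $\{w<u\}$. The integrand in \eqref{esol} is then nonpositive, and $Q$ depends only on $\psi$.
\item[(B)] $u$, $w$, and $g$ are bounded on $\{w<u\}$. Then $Q$ depends also on these bounds and on $\lambda$.
\end{itemize}
Inequality \eqref{Q} contains no second derivatives, so De Giorgi's method applies to it; see \cite[Chapters 6 and 7]{Giu}. We shall use the following elementary implication, for $z$ integrable and $\alpha>0$:
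\begin{equation}\label{LU}
\int(z-s)^+dx\le\Gamma|\{z>s\}|^{1+\alpha}\ \ \forall s\ge0\quad\Longrightarrow\quad z\le C_\alpha\Gamma|\{z>0\}|^\alpha .
\end{equation}
Indeed, the left-hand side $y(s)$ satisfies $y\le\Gamma(-y')^{1+\alpha}$.

\begin{lemma}\label{l:DG}
Let $B$ be a ball and $u\in W^{1,2}(B)$.
\begin{itemize}
\item[(i)] Suppose that \eqref{Q} holds for $w=u-\zeta(u-k)^+$, for all $k\ge k_0\ge0$ and $\zeta\in C_c^\infty(B;[0,1])$. Then $u$ is bounded above on the concentric ball of half the radius, in terms of $N$, $Q$, $k_0$, the radius, and $\int_Bj(|u|)\,dx$.
\item[(ii)] Suppose that $h$ is $L$-Lipschitz, $\{u>h\}\Subset B$, and \eqref{Q} holds for $w=u\wedge(h+s)$, for all $s\ge0$. Then, with $C=C(N,Q,L)$,
\[
\int_B(u-h-s)^+dx\le C|\{u>h+s\}|^{1+1/N},\qquad u-h\le C|\{u>h\}|^{1/N}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) For concentric balls $B_\rho\subset B_R\subset B$, hole filling \cite[Lemma~6.1]{Giu} gives
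\begin{equation}\label{cacc}
\int_{B_\rho\cap\{u>k\}}j(\nabla u)\,dx\le C\int_{B_R\cap\{u>k\}}\Big(1+j\Big(\frac{u-k}{R-\rho}\Big)\Big)dx .
\end{equation}
Let $y(k,\rho):=\int_{B_\rho}j((u-k)^+)\,dx$. On $\{u>k\}$ we have $|\nabla[j(u-k)]|\le j(\nabla u)+j(u-k)$. The Sobolev inequality in $W^{1,1}$ then yields, for $k'>k$,
\[
y(k',\rho)\le\frac{C}{(R-\rho)^2}\Big(1+\frac1{k'-k}\Big)\frac{y(k,R)^{1+1/N}}{(k'-k)^{1/N}} .
\]
The usual iteration, with levels $k_0+D(1-2^{-i})$ and $D$ large, proves the claim.

(ii) By \eqref{Q}, $\int|\nabla(u-h-s)^+|\,dx\le C|\{u>h+s\}|$. Apply the Sobolev inequality and \eqref{LU}.
\end{proof}

\begin{remark}\label{r:DG}
(a) Where $g$ is locally bounded, $\e$-solutions are locally bounded by (i) and (A). The bound depends only on local bounds for $|g|+1/\lambda$ and on $\|u\|_{L^2}$. By (B), they then satisfy \eqref{cacc} and its mirror version at all levels in their range. For fixed $\e$ this places them in a De Giorgi class with exponent $2$, so they are continuous.

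(b) Let $u_n$ be locally equibounded and converge in $L^1$ to a locally Lipschitz function $u$. Apply (ii) and its mirror version with $h=u\pm(\eta+K|x-x_0|)$, where $\eta>0$ and $K$ is large. We see that $u_n\to u$ locally uniformly, provided that for each $\eta$ and large $n$ the corresponding inequalities \eqref{Q} hold with a fixed $Q$.
\end{remark}

The next lemma localizes Kato's inequality with a very small error.

\begin{lemma}\label{l:weight}
Let $v,h$ be as in Lemma~\ref{l:kato} in a ball $B_{2\rho}$. Assume that $v-h\le\rho$ and that $Hh=-q$ on $\{v>h\}$, with $q>0$ constant. Then for every $m\in\mathbb N$
\[
q|\{v>h\}\cap B_\rho|+(Hv-Hh)^+(\{v\ge h\}\cap B_\rho)\le C(Hv)^-(B_{2\rho})+C_m\rho^{N-1}(q\rho)^{-m}.
\]
\end{lemma}

\begin{proof}
Let $d:=v-h$ and $\nu:=\one_{\{d>0\}}((Hv)^++q\Ln)+\one_{\{d=0\}}(Hv-Hh)^+$. The left-hand side is at most $2\nu(B_\rho)$, and $\dv W\ge\nu-(Hv)^-$ by Lemma~\ref{l:kato}. Let $\zeta=\zeta_0^{2m+2}$, where $\zeta_0$ is a standard cut-off between $B_\rho$ and $B_{2\rho}$. Testing with $\zeta(1+d^+/\rho)$ and using \eqref{S1}, we get
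\[
\int\zeta\,d\nu-2(Hv)^-(B_{2\rho})\le\int\Big(2|W||\nabla\zeta|-\frac\zeta\rho W\cdot\nabla d\Big)dx\le\frac{C_m}\rho\int_{\{d>0\}}\zeta_0^{2m}dx .
\]
By Young's inequality, $C_m\zeta_0^{2m}/\rho\le\frac q2\zeta+C_m'\rho^{-1}(q\rho)^{-m}$. The contribution of $\frac q2\zeta$ is absorbed by $\frac12\int\zeta\,d\nu$.
\end{proof}

\subsection{A Lipschitz estimate}
Let $\omega(t):=t+t^2$. We call $u\in Y_\e$ a \emph{$\Lambda$-minimizer} in a ball $B$ if it is continuous in $B$ and
\[
\G_\e(u)\le\G_\e(v)+\int_B\omega(\Lambda|u-v|)\,dx
\]
whenever $v\in Y_\e$ equals $u$ outside a compact subset of $B$. If $g$ is bounded in $B$, an $\e$-solution has this property for
\begin{equation}\label{Lambda}
\Lambda\ge1+\sqrt\lambda+2\lambda\|u-g\|_{L^\infty(B)} .
\end{equation}

\begin{theorem}\label{th:eps}
For every $L\ge1$ there is $\delta=\delta(N,\psi,L)>0$ with the following property. Let $u$ be a $\Lambda$-minimizer in $B_R$, with $\Lambda\ge\max\{1,1/R\}$, and assume that
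\[
|u(x)-u(y)|\le L|x-y|+\delta/\Lambda\quad\text{for all }x,y\in B_R .
\]
Then $u$ is $(L+1)$-Lipschitz in $B_{R/2}$.
\end{theorem}

The proof consists in halving the additive error repeatedly, at the price of small increases of $L$. We describe one step, in units in which the error equals $1$. For a large parameter $s$ let
\begin{equation}\label{param}
\kappa:=s^{-1/10},\quad q_1:=s^{-1/2},\quad q_0:=s^{-2N-2},\quad r:=q_0^{-3},\quad\tau:=r^{-N-1}.
\end{equation}
Let $1\le L\le L_0$ and $0<M\le\tau$. We work in the domain $B_{10r}$ and assume that $u\in Y_\e$ is continuous, $u(0)=0$, and
\begin{gather}
|u(x)-u(y)|\le L|x-y|+1,\label{H1}\\
\int\big(j(\nabla u)-j(\nabla v)\big)dx+\frac1M\big(|Hu|-|Hv|\big)(B_{10r})\le\int\omega(\tau|u-v|)\,dx\label{H2}
\end{gather}
for all $v\in Y_\e$ equal to $u$ outside a compact set. In the next two statements the constants, and the required size of $s$, depend only on $N$, $\psi$, and $L_0$. Since $\tau r\le1$, Lemma~\ref{l:P} and \eqref{H2} give \eqref{Q} with $Q\le C$ whenever $u-w\le Cr$.

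\begin{lemma}\label{l:env}
For $s$ large there are $5L$-Lipschitz functions $h^0\le h^1\le u$ on $B_{3r}$, which are $(L+2\kappa)$-Lipschitz on $B_r$, such that
\[
Hh^i\ge-q_i\quad\text{in }B_{3r},\qquad Hh^i=-q_i\quad\text{on }\{h^i<u\},\qquad i=0,1 .
\]
\end{lemma}

\begin{proof}
\step1 For a symmetric matrix $Y$ and $\xi\ne0$, let $\tr_\xi Y$ be the trace of $Y$ on $\xi^\perp$. We claim that no smooth $\varphi$ can touch $u$ from below at a point $y$ where $\xi=\nabla\varphi(y)$ and $Y=\nabla^2\varphi(y)$ satisfy
\begin{equation}\label{visc}
\xi\ne0,\qquad Y\xi\cdot\xi>0,\qquad\tr_\xi Y>\tau|\xi| .
\end{equation}
Otherwise, in a small ball around $y$ we have $H\varphi>0$ and $\dv(\nabla j(\nabla\varphi))\ge\tau'>\tau$. We may assume that the contact is strict. For small $t>0$ let $v:=u\vee(\varphi+t)$ in this ball and $v:=u$ elsewhere. By Lemma~\ref{l:kato}, $(Hv)^-\le(Hu)^-$, so the second term in \eqref{H2} is nonnegative by \eqref{mass}. By convexity of $j$ and integration by parts, the first is at least $\tau'\int(v-u)\,dx$. The right-hand side is at most $(\tau+\tau^2t)\int(v-u)\,dx$, which is a contradiction for small $t$.

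\step2 Let $\Gamma(x):=3L(5r-|x|)$. By \eqref{H1}, $\Gamma>u$ in $B_{3r}$ and $\Gamma<u$ in $B_{10r}\setminus B_{8r}$. Set $\chi:=u\wedge\Gamma$ in $B_{10r}$ and $\chi:=\Gamma$ elsewhere. Since $\Gamma$ is concave, the claim of Step 1 holds for $\chi$ too. For all $x,y\in\R^N$,
\begin{equation}\label{chi}
\chi(x)-\chi(y)\le3L|x-y|+1,\quad\text{with $L$ in place of $3L$ if }y\in B_{3r}.
\end{equation}

For $q\in\{q_0,q_1\}$, let $h$ minimize $\int_{B_{12r}}(f_\e(\nabla h)-qh)\,dx$ among functions $h\le\chi$ with boundary values $\chi$. This is a uniformly elliptic obstacle problem with a continuous obstacle. Its solution is continuous \cite{MZ}, is the largest function below $\chi$ with $Hh\ge-q$, and satisfies $Hh=-q$ on $\{h<\chi\}$. In particular it increases with $q$. By the comparison principle these relations hold also in the viscosity sense.

We use two lower barriers. The mollification of $\chi$ at a scale $t\ge1$ differs from $\chi$ by at most $Ct$, and its Hessian is bounded by $C/t$. Taking $t=C/q$ and subtracting a constant, we find
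\begin{equation}\label{gap}
0\le\chi-h\le C/q .
\end{equation}
Next, let $\zeta$ be a cut-off between $B_{8r}$ and $B_{9r}$. The function $(1-\zeta)\Gamma-12Lr\zeta$ lies below $\chi$, and its Hessian is bounded by $C/r\ll q$. Hence $h=\Gamma$ outside $B_{9r}$, and we extend $h$ by $\Gamma$ to $\R^N$.

\step3 We apply the method of Ishii and Lions \cite{IL}. Choose a smooth $\ell$ with values in $[L+\kappa,4L]$, equal to $L+\kappa$ on $B_r$ and to $4L$ outside $B_{2r}$, and with $r|\nabla\ell|+r^2|\nabla^2\ell|\le C$. The lemma follows once we show that
\[
h(x)-h(y)\le\Phi(x,y):=\ell(y)|x-y|+\kappa\log(1+|x-y|)\quad\text{for all }x,y .
\]
Where this fails, \eqref{chi} shows that $t:=|x-y|$ satisfies
\begin{equation}\label{tbound}
0<\kappa t<1+(\chi-h)(y).
\end{equation}
Thus $t\le C/(\kappa q_0)\ll r$. The points $x,y$ cannot both lie outside $B_{9r}$, so both lie in $B_{10r}$. If the inequality fails somewhere, then $h(x)-h(y)-\Phi(x,y)$ has a positive maximum. Fix a maximum point $(x,y)$ and let $\gamma:=\kappa(1+t)^{-2}$. By \eqref{tbound}, \eqref{gap}, and \eqref{param},
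\begin{equation}\label{gamma}
\gamma\ge c\kappa^3q_0^2\gg1/r,\qquad\text{and}\qquad\gamma\ge\kappa^3/4\gg q+\tau\quad\text{if }h(y)=\chi(y).
\end{equation}

Let $e:=(x-y)/t$, $\xi:=\nabla_x\Phi$, and $\xi':=-\nabla_y\Phi$. Then $\xi=|\xi|e$ with $1\le|\xi|\le5L$, and $|\xi-\xi'|\le Ct/r$. By the theorem on sums \cite[Theorem~3.2]{CIL}, $h$ has a limiting superjet $(\xi,X)$ at $x$ and a limiting subjet $(\xi',Y)$ at $y$ such that
\begin{equation}\label{sums}
Xa\cdot a-Yb\cdot b\le-\gamma\big((a-b)\cdot e\big)^2+\frac Ct\big|(a-b)^\perp\big|^2+\frac Cr\big(|a|^2+|b|^2\big)
\end{equation}
for all $a,b\in\R^N$. Here $\perp$ denotes projection onto $e^\perp$. The last term accounts for the derivatives of $\ell$ and for the arbitrarily small error in that theorem.

Choose orthonormal bases $(e_i)$ and $(e_i')$ with $e_N=e$, $e'_N=\xi'/|\xi'|$, and $|e_i-e'_i|\le Ct/r$. The choices $(a,b)=(e_N,0)$ and $(0,e'_N)$ in \eqref{sums} give
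\[
Xe_N\cdot e_N\le-\gamma/2,\qquad Ye'_N\cdot e'_N\ge\gamma/2 .
\]
Let $\alpha:=|\Psi_\e(\xi)|/|\xi|$ and $\alpha':=|\Psi_\e(\xi')|/|\xi'|$. These numbers lie between two positive constants and differ by at most $Ct/r$. The choices $(a,b)=(\sqrt\alpha\,e_i,\sqrt{\alpha'}\,e_i')$, $i<N$, give
\[
\alpha\tr_\xi X-\alpha'\tr_{\xi'}Y\le C/r .
\]
Since $Hh\ge-q$, we have $\alpha\tr_\xi X+(\psi(|\xi|)+\e)Xe_N\cdot e_N\ge-q$. By the first part of \eqref{gamma}, it follows that
\[
\alpha'\tr_{\xi'}Y\ge-q+c\gamma,\qquad\text{and so}\qquad\tr\big(\nabla^2f_\e(\xi')Y\big)>-q .
\]
Hence the subjets that converge to $(\xi',Y)$ are eventually based at points where $h=\chi$. They are then subjets of $\chi$, and $h(y)=\chi(y)$. By the second part of \eqref{gamma} they eventually satisfy \eqref{visc}, which is impossible.
\end{proof}

\begin{proposition}\label{p:step}
For $s$ large, $|u(x)|\le(L+2\kappa)|x|+\frac12$ whenever $|x|\le s$.
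\end{proposition}

\begin{proof}
\step1 We show that $h^0$ carries almost all of $(Hu)^+$. More precisely, there is a measure $\mu\ge0$ with
\begin{equation}\label{carry}
(Hu)^+\le(Hh^0)^++\mu\quad\text{in }B_r,\qquad\mu(B_r)\le Cs^{-N-2}.
\end{equation}
Apply \eqref{Q} with $w=u\wedge h$, where $h$ is $C$-Lipschitz, $h<u$ in $B_{2r}$, and $h>u$ outside $B_{3r}$. This gives $\int_{B_{2r}}j(\nabla u)\,dx\le Cr^N$.

Now let $v:=P(w)$, with $w=-\infty$ in $B_{2r}$ and $w=u$ elsewhere. In $B_{2r}$ the function $v$ solves an obstacle problem. Thus it is continuous there, $Hv\ge0$, and $Hv=0$ on $\{v<u\}$. Moreover $v\ge\inf_{B_{2r}}u$ in $B_{2r}$, so that $u-v\le Cr$, and $\int_{B_{2r}}j(\nabla v)\,dx\le Cr^N$ by minimality. By Lemma~\ref{l:P}, \eqref{mass}, and \eqref{H2}, the measure $(Hu)^+-(Hv)^+$ is nonnegative and has mass at most $CMr^N\le C/r$.

On $\{v<h^0\}$ we have $Hv=0$. Therefore, in $B_r$,
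\[
(Hv)^+\le(Hh^0)^++\one_{\{v\ge h^0\}}(Hv-Hh^0)^+ .
\]
On $\{v>h^0\}$ we have $h^0<u$, hence $Hh^0=-q_0$. Also $v-h^0\le r$ by \eqref{gap}. Lemma~\ref{l:weight}, with $\rho=r$ and $m$ large, bounds the mass of the last term by $Cs^{-N-2}$. This proves \eqref{carry}.

\step2 Let $\rho:=2s$, $B:=B_{4\rho}$, $A:=\{h^1<u\}\cap B_\rho$, and $\nu:=(Hh^0)^+\res B_{2\rho}$. We claim that
\begin{equation}\label{bilinear}
q_1|A|\,\nu(B)\le Cs^{-3}.
\end{equation}
Put $d:=h^1-h^0\ge0$. Both envelopes are Lipschitz, so $V(h^1,h^0)=a\nabla d$ for a symmetric measurable matrix $a$ with $cI\le a\le CI$. The last assertion of Lemma~\ref{l:kato} gives $Hh^1\le(Hu)^+-q_1\one_A$. Also $Hh^0\ge(Hh^0)^+-q_0$. By \eqref{carry},
\begin{equation}\label{super}
-\dv(a\nabla d)\ge q_1\one_A-q_0-\mu\quad\text{in }B .
\end{equation}

The measure $\nu$ is concentrated on $\{h^0=u\}$, where $d=0$. Since $Hh^0+q_0\ge0$, $q_0\rho\le1$, and $\Psi_\e(\nabla h^0)$ is bounded, we have $\nu(B_t(x))\le Ct^{N-1}$ for all balls. By \cite{LSW}, the Green function of $-\dv(a\nabla\,\cdot)$ in $B$ satisfies
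\[
G(x,y)\le C\rho^{1/2}|x-y|^{3/2-N}\ \text{ in }B\times B,\qquad G\ge c\rho^{2-N}\ \text{ in }B_{2\rho}\times B_{2\rho}.
\]
(The upper bound is weakened so as to include $N=2$.) Hence the potential $\varphi\in W_0^{1,2}(B)$ of $\nu$ satisfies $0\le\varphi\le C\rho$ in $B$ and $\varphi\ge c\rho^{2-N}\nu(B)$ in $B_{2\rho}$.

Let $\hat d\ge0$ solve $\dv(a\nabla\hat d)=0$ in $B$ with the boundary values of $d$. Then, by \eqref{super},
\[
0\ge\int(d-\hat d)\,d\nu=\int_B a\nabla d\cdot\nabla\varphi\,dx\ge c\rho^{2-N}\nu(B)q_1|A|-C\rho\big(q_0\rho^N+\mu(B)\big).
\]
As $q_0\rho^N+\mu(B)\le Cs^{-N-2}$, we obtain \eqref{bilinear}.

\step3 Let $\tilde h$ be the function $h^1$ that Lemma~\ref{l:env} associates with $-u$, and let $\tilde A:=\{\tilde h<-u\}\cap B_\rho$. We apply Lemma~\ref{l:weight} to $-u$ and $\tilde h$, which is allowed by \eqref{gap}. Since $q_1\rho=2s^{1/2}$, using also \eqref{carry} we find
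\[
q_1|\tilde A|\le C(Hu)^+(B_{2\rho})+Cs^{-N-2}\le C\nu(B)+Cs^{-N-2}.
\]
If $\nu(B)\le s^{-3/2}$, this gives $|\tilde A|\le C/s$. Otherwise \eqref{bilinear} gives $|A|\le C/s$. In either case there is an $(L+2\kappa)$-Lipschitz function $z$, namely $-\tilde h$ or $h^1$, such that
\[
|\{u\ne z\}\cap B_{2s}|\le C/s .
\]
Every point of $B_{s+1}$ lies within distance $Cs^{-1/N}$ of $\{u=z\}$, so $|u-z|\le2$ there by \eqref{H1}. For $|x_0|\le s$, apply Lemma~\ref{l:DG}(ii) and its mirror version in $B_1(x_0)$ with $h=z\pm3|x-x_0|$. We get $|u-z|(x_0)\le Cs^{-1/N}\le\frac14$. Since $u(0)=0$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eps}]
For $k\ge0$ let $\tau_k:=2^{-k}\delta$ and $M_k:=\tau_k/\Lambda\le\tau_k$. Let $s_k,r_k,\kappa_k$ correspond to $\tau_k$ through \eqref{param}. Set
\[
L^{(k)}:=L+2\sum_{i<k}\kappa_i,\qquad R_k:=R-10\sum_{i<k}r_iM_i .
\]
Both series are geometric, and $r_iM_i\le R\tau_i^{N/(N+1)}$. For $\delta$ small we thus have $L^{(k)}\le L+1$ and $R_k\ge R/2$, and every $s_k$ is large enough for Proposition~\ref{p:step} with $L_0=L+1$. We prove by induction that
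\[
|u(x)-u(y)|\le L^{(k)}|x-y|+M_k\quad\text{in }B_{R_k}.
\]
For $k=0$ this is the hypothesis. Assume it for $k$, and let $x,y\in B_{R_{k+1}}$. If $|x-y|\ge s_kM_k$, then $M_k\le\kappa_k|x-y|$, and the next inequality holds. Otherwise we apply Proposition~\ref{p:step} to $(u(y+M_k\,\cdot)-u(y))/M_k$, which satisfies \eqref{H1} and \eqref{H2} with $L^{(k)}$, $M_k$, and $\tau_k$. Letting $k\to\infty$ proves the theorem.
\end{proof}

\begin{corollary}\label{cor:partial}
If $g\in L^\infty(\Om)$ and $\lambda>0$, every solution $u$ of \eqref{P} is locally Lipschitz in an open subset of $\Om$ of full measure.
\end{corollary}

\begin{proof}
At almost every $x_0$ the functions $(u(x_0+R\,\cdot)-u(x_0))/R$ converge in $L^1(B_4)$ to a linear function as $R\to0$. Fix such a point, and let $L:=|\nabla u(x_0)|+1$ and $R_n\to0$. Suppose that $u$ is not $(L+1)$-Lipschitz in any $B_{R_n/2}(x_0)$. By Lemma~\ref{l:approx} we can choose $\e_n\le R_n^2$ so that $u_{\e_n}$ is not $(L+1)$-Lipschitz there either, and so that $(u_{\e_n}(x_0+R_n\,\cdot)-u(x_0))/R_n$ has the same limit in $L^1(B_4)$.

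Near $x_0$ the $u_{\e_n}$ are equibounded, so they satisfy \eqref{Q} in case (B) with a fixed $Q$. This inequality is invariant under the rescaling. By Lemma~\ref{l:DG}(i) and Remark~\ref{r:DG}(b), the rescaled functions converge uniformly in $B_1$. Theorem~\ref{th:eps}, with $\Lambda=1/R_n$, now gives a contradiction.
\end{proof}

\subsection{Absence of the staircase effect}
In view of \eqref{Lambda}, we can apply Theorem~\ref{th:eps} to a regular datum once $\lambda\|u-g\|^2_\infty$ is small. This is the content of the next result.

\begin{proposition}\label{p:sup}
Let $g\in L^2(\Om)$ be of class $C^2$ in an open set $U\subset\Om$. Let $\lambda_n\to\infty$ and $\e_n\le1/\lambda_n$. Let $u_n$ be $\e_n$-solutions for $(g,\lambda_n)$ that are bounded in $L^2(\Om)$ and converge to $g$ in $L^1(\Om)$. Then $\lambda_n|u_n-g|^2\to0$ locally uniformly in $U$.
\end{proposition}

\begin{proof}
We mostly omit the index $n$ and write $d:=u-g$. By Remark~\ref{r:DG} and (A), $d\to0$ locally uniformly in $U$. Suppose that, along a subsequence, $\max_K|d|\ge\delta_0\lambda^{-1/2}$ for some compact $K\subset U$ and some $\delta_0>0$.

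We use the following selection of points, with a parameter $a>0$. Starting from $y$, move to a point of $\overline B(y,a|d(y)|^{1/2})$ where $|d|>2|d(y)|$, if there is one, and repeat. The process stops at a point $y'$ such that, with $t':=|d(y')|\ge|d(y)|$,
\begin{equation}\label{pick}
|y'-y|\le3a\sqrt{t'},\qquad|d|\le2t'\ \text{ in }\overline B(y',a\sqrt{t'}).
\end{equation}
Letting $a=a_n\to\infty$ slowly, and passing to a subsequence, we find $x_n\to x_0\in K$ with
\[
m:=|d(x_n)|\ge\delta_0\lambda^{-1/2},\qquad|d|\le2m\ \text{ in }B(x_n,a_n\sqrt m).
\]

By symmetry we may assume $H_0g(x_0)\ge0$. Fix $0<\sigma\le\delta_0$. If $H_0g(x_0)>0$, let $b:=H_0g(x_0)$; otherwise let $b:=\sigma^2$. Set $r:=\sqrt{m/b}$. Everything below takes place within distance $O(r)$ of $x_n$, where $|d|\le2m$, and $n$ is large. The constants $C$, $C_i$, and $c$ depend only on $N$, $\psi$, and $|\nabla g(x_0)|$. The constants $C'$ may depend also on $g$ and $\sigma$.

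\step1 Let $t:=|d(y)|\ge\sigma\lambda^{-1/2}$ and $\rho:=\sqrt{t/b}$, and assume $|d|\le2t$ in $\overline B_\rho(y)$. We claim that
\begin{equation}\label{density}
\int_{B_\rho(y)}d^2\,dx\ge c\,t^2\rho^N .
\end{equation}
We treat the case $d(y)>0$; the other one is its mirror version. Let $h:=g+t/2+2b|x-y|^2$, so that $|Hh|\le Cb$ in $B_\rho(y)$. For $s\ge0$ the set $A_s:=\{u>h+s\}\cap B_\rho(y)$ is compactly contained in $B_\rho(y)$. Let $w:=h+s$ in $A_s$ and $w:=u$ elsewhere. Put $v:=P(w)$ and $z:=v-w\ge0$.

By minimality, $\int\Psi_\e(\nabla v)\cdot\nabla z\,dx\le0$. Hence, by \eqref{S2},
\[
\int\big(\min\{|\nabla z|,|\nabla z|^2\}+\e|\nabla z|^2\big)dx\le Cb\int z\,dx .
\]
In particular $\int|\nabla z|\le C(b|A_s|\int z)^{1/2}+Cb\int z$. We also have $\int z\le C|A_s|^{1/N}\int|\nabla z|$, and $b|A_s|^{1/N}\to0$. It follows that
\begin{equation}\label{z}
\int|\nabla z|\,dx\le Cb|A_s|^{1+1/N},\qquad\int z\,dx\le Cb|A_s|^{1+2/N}.
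\end{equation}

Let $e$ be a unit vector with $e\cdot\nabla g(y)=|\nabla g(y)|$. Then $|\nabla v|\le e\cdot\nabla v+2|\nabla v-\nabla g(y)|$, and $|\nabla v-\nabla g(y)|\le|\nabla z|+C'\sqrt t$ on $A_s$. Moreover $\int e\cdot\nabla(v-u)\,dx=0$ and $\e\le1/\lambda\le C't^2$. Hence
\[
\int\big(j(\nabla v)-j(\nabla u)\big)dx\le C'\sqrt t\,|A_s| .
\]
On $A_s$ we have $|u-g|^2-|v-g|^2\ge t(u-v)$. Lemma~\ref{l:P} and \eqref{esol} therefore give $(\lambda t-1)\int(u-v)\le C'\sqrt t\,|A_s|$, and so $\int(u-v)\le C't^{3/2}|A_s|$. By Lemma~\ref{l:DG}(ii) and (A), also $\int(u-v)\le C|A_s|^{1+1/N}$.

We combine these two bounds with exponents $\frac34$ and $\frac14$, and add the second inequality in \eqref{z}:
\[
\int_{A_s}(u-h-s)\,dx\le\big(C't^{9/8}+Cb|A_0|^{7/(4N)}\big)|A_s|^{1+1/(4N)} .
\]
By \eqref{LU}, $t/2=(u-h)(y)\le C't^{9/8}+Cb|A_0|^{2/N}$. Thus $|A_0|\ge c\rho^N$. Since $d\ge t/2$ on $A_0$, this proves \eqref{density}.

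Now use \eqref{pick} with $a=b^{-1/2}$. For every $y$ with $|d(y)|\ge\sigma\lambda^{-1/2}$, the radius $\rho_y:=4\sqrt{t'/b}\le6r$ satisfies
\begin{equation}\label{rhoy}
|d(y)|\le b\rho_y^2,\qquad\int_{B(y,\rho_y)}d^2\,dx\ge c\,b^2\rho_y^{N+4}.
\end{equation}

\step2 We now compare $u$ with $g$ in the balls $B_R:=B(x_n,R)$. Let $I(R):=\int_{B_R}d^2dx$. By our choice of $b$, there is $C_1\ge1$ such that
\[
Hg\ge-\sigma^2\qquad\text{and}\qquad H\big(g-\tfrac b{C_1}|x-y|^2\big)\ge-\sigma^2
\]
for $x,y$ within distance $O(r)$ of $x_n$. Let $C_2:=6\sqrt{C_1}$ and $R=2iC_2r$, where $i\ge1$ is a fixed integer. Define
\[
\eta(x):=\max_{y\in F}\Big(|d(y)|+\sigma\lambda^{-1/2}-\frac b{C_1}|x-y|^2\Big),
\]
where the finite set $F\subset\partial B_R$ is so dense that $\eta>|d|$ on $\partial B_R$. At distance at least $C_2r/2$ from $\partial B_R$ we have $\eta<-2m$. Set
\[
v:=g+\eta^+\ \text{ in }B_R,\qquad v:=u\vee(g+\eta)\ \text{ in }B_{R+C_2r}\setminus B_R,\qquad v:=u\ \text{ elsewhere.}
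\]
The formulas agree near both interfaces. By Lemma~\ref{l:kato}, $(Hv)^-\le(Hu)^-+\sigma^2\one_{B_{R+C_2r}}$. So $|Hv|(\Om)\le|Hu|(\Om)+C\sigma^2R^N$ by \eqref{mass}.

On $\{v\ne u\}$ we have $\nabla v=\nabla g(x_0)+o(1)$. As in Step 1, this gives $\int(j(\nabla v)-j(\nabla u))\le o(1)R^N$. Also $|v-u|\le Cm=o(1)$. Inserting $v$ in \eqref{esol}, we obtain
\begin{equation}\label{IR}
I(R)\le\int(\eta^+)^2dx+C\sigma^2\lambda^{-1}R^N .
\end{equation}

Let $F':=\{y\in F:|d(y)|\ge\sigma\lambda^{-1/2}\}$ and $B^y:=B(y,\sqrt{C_1}\rho_y)$. By \eqref{rhoy},
\[
\eta^+\le2\sigma\lambda^{-1/2}+\max_{y\in F'}b\rho_y^2\one_{B^y}.
\]
Choose a disjoint subfamily of the balls $B^y$ such that each $B^y$ lies in the triple of a chosen ball of no smaller radius. Summing over the chosen balls and using \eqref{rhoy} again,
\begin{align*}
\int(\eta^+)^2dx&\le C\sum b^2\rho_y^{N+4}+C\sigma^2\lambda^{-1}R^N\\
&\le C\big(I(R+C_2r)-I(R-C_2r)\big)+C\sigma^2\lambda^{-1}R^N .
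\end{align*}
Together with \eqref{IR} this gives, for $\vartheta:=C/(C+1)<1$,
\[
I(R-C_2r)\le\vartheta I(R+C_2r)+C\sigma^2\lambda^{-1}R^N .
\]

\step3 We iterate this inequality for $i=1,\dots,k$ and use \eqref{density} at $y=x_n$:
\[
c\,m^2r^N\le I(C_2r)\le C\vartheta^kk^Nm^2r^N+C\sigma^2\lambda^{-1}r^N .
\]
For a fixed large $k$ we get $\delta_0^2\le\lambda m^2\le C\sigma^2$. Since $C$ does not depend on $\sigma$, this is a contradiction for small $\sigma$.
\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{th:main}
Let $g\in L^2(\Om)$ be of class $C^2$ in an open set $U\subset\Om$, and let $U'\Subset U$ be open. There is $\overline\lambda$ such that the following holds for every $\lambda\ge\overline\lambda$ and every sequence
\[
h_n\rightharpoonup0\quad\text{weakly$^*$ in }L^\infty(\Om).
\]
Let $\mathcal A_{\lambda,n}$ be the set of solutions of \eqref{P} with $g$ replaced by $g+h_n$. Then, for $n$ large enough, every $u\in\mathcal A_{\lambda,n}$ belongs to $W^{1,\infty}(U')$ and
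\[
\|\nabla u\|_{L^\infty(U')}\le\|\nabla g\|_{L^\infty(U')}+3 .
\]
Every sequence $u_n\in\mathcal A_{\lambda,n}$ has a subsequence that converges to a solution of \eqref{P} in $W^{1,q}(U')$ for all $q<\infty$. If $\Fb_1(g)<+\infty$, then in addition
\[
\lim_{\lambda\to\infty}\limsup_{n\to\infty}\sup_{u\in\mathcal A_{\lambda,n}}\|u-g\|_{W^{1,q}(U')}=0 .
\]
\end{theorem}

\begin{proof}
Let $L:=\|\nabla g\|_{L^\infty(U')}+1$. Cover $\overline{U'}$ by finitely many balls $B_{R/2}$ such that $B_{4R}\Subset U$ and $g$ is $L$-Lipschitz in $B_{4R}$. It is enough to prove the gradient bound in each of them.

\step1 For large $\lambda$, all solutions of \eqref{P} are $(L+1)$-Lipschitz in $B_{2R}$. If not, there are counterexamples with $\lambda_n\to\infty$. Comparison with smooth functions shows that they converge to $g$ in $L^2(\Om)$. Lipschitz bounds pass to $L^1$ limits. Hence Lemma~\ref{l:approx} provides $\e_n$-solutions $u_n$ as in Proposition~\ref{p:sup} that are not $(L+1)$-Lipschitz in $B_{2R}$.

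Let $m_n:=\|u_n-g\|_{L^\infty(B_{4R})}$ and $\Lambda_n:=R^{-1}+1+\sqrt{\lambda_n}+2\lambda_nm_n$. By Proposition~\ref{p:sup}, $\Lambda_nm_n\to0$. In $B_{4R}$ the function $u_n$ is a $\Lambda_n$-minimizer and satisfies $|u_n(x)-u_n(y)|\le L|x-y|+2m_n$. This contradicts Theorem~\ref{th:eps}. We fix $\overline\lambda$ accordingly.

\step2 Let $\lambda\ge\overline\lambda$ and $u_n\in\mathcal A_{\lambda,n}$. These functions are bounded in $BV\cap L^2$, so a subsequence converges in $L^1(\Om)$ to some $u$. Let $J$ be the functional in \eqref{P}. Minimality gives, for every $v$ with $J(v)<+\infty$,
\[
J(u_n)\le J(v)+2\lambda\int_\Om(u_n-v)h_n\,dx=J(v)+o(1).
\]
Hence $u$ solves \eqref{P}, and by Step 1 it is $(L+1)$-Lipschitz in $B_{2R}$.

Suppose that, along a further subsequence, $u_n$ is not $(L+2)$-Lipschitz in $B_{R/2}$. By Lemma~\ref{l:approx} the same is true of suitable $\e_n$-solutions $\tilde u_n$ for $(g+h_n,\lambda)$, which are bounded in $L^2$ and converge to $u$ in $L^1$. The $h_n$ are equibounded. By Remark~\ref{r:DG} and (B), the $\tilde u_n$ are therefore equibounded in $B_{2R}$ and converge to $u$ uniformly in $B_R$. By \eqref{Lambda} they are $\Lambda$-minimizers in $B_R$ for a fixed $\Lambda\ge1/R$. Theorem~\ref{th:eps}, with $L+1$ in place of $L$, gives a contradiction. The argument applies to any subsequence and any choice of $u_n$, so the gradient bound is proved.

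\step3 By Corollary~\ref{cor:exist}, $\nabla u_n\to\nabla u$ in measure. With the Lipschitz bounds this gives convergence in $W^{1,q}(U')$. Finally, solutions $u_\lambda$ of \eqref{P} satisfy $\Fb_1(u_\lambda)\le\Fb_1(g)$ and converge to $g$ in $L^2$ as $\lambda\to\infty$. If $\Fb_1(g)<+\infty$, Corollary~\ref{cor:exist} and Step 1 show that $u_\lambda\to g$ in $W^{1,q}(U')$. This proves the last assertion.
\end{proof}

\end{document}
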